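# ON SPLIT EQUALITY MINIMIZATION AND FIXED POINT PROBLEMS WITH TWO ANCHORING SEQUENCES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm of Mewomo, Ogbuisi and Okeke for split equality minimization and fixed point problems anchors both variables with the same weights. We give each variable its own weights, whose sum tends to zero and is not summable, and keep the other parameters in their standard ranges. We prove that the iterates converge strongly for all consistent problems with demicontractive mappings (under the usual demiclosedness assumption) if and only if the weights satisfy two explicit conditions. The first fixes their long-run proportion. The second is a synchronization condition on a shorter time scale. When it fails, the iterates can be unbounded even if the solution is unique. For example, if the variables take turns using the weight $1/(n+2)$, according to the parity of $\lfloor n^\theta\rfloor$ with $0<\theta\le1$, then convergence is guaranteed exactly when $\theta\ge 1/2$.

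*AMS Mathematics Subject Classification (2010):* 47H09; 47J25; 65K10; 90C25

*Key words and phrases:* split equality minimization problem; demicontractive mapping; Halpern iteration; asynchronous anchoring; Hilbert spaces

## 1. Introduction

Throughout, $H_1,H_2,H_3$ are real Hilbert spaces and $F(T)$ is the fixed point set of a mapping $T$.

**Definition 1.1.** A mapping $T$ with $F(T)\neq\emptyset$ is *demicontractive* with constant $k\in[0,1)$ if
$$\|Tx-p\|^2\le\|x-p\|^2+k\|x-Tx\|^2\quad\text{for all }x\text{ and all }p\in F(T).$$
For $k=0$ it is *quasi-nonexpansive*. We call $I-T$ *demiclosed at* $0$ if $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $x=Tx$.

Extending the split feasibility problem of Censor and Elfving [5], Moudafi and Al-Shemas [12] looked for $x\in F(T)$ and $y\in F(S)$ with $Ax=By$, where $A:H_1\to H_3$ and $B:H_2\to H_3$ are bounded and linear. Zhao [16] treated this problem with a step size that does not involve $\|A\|$ or $\|B\|$. Mewomo, Ogbuisi and Okeke [11] added two convex minimization problems, so that the solution set becomes
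$$\Upsilon=\{(x,y):\ x\in F(T)\cap\operatorname{argmin}(f_1+g_1),\ y\in F(S)\cap\operatorname{argmin}(f_2+g_2),\ Ax=By\}.$$
To obtain strong convergence they used anchors $u\in H_1$ and $v\in H_2$, in the manner of Halpern [7]. Their algorithm is the case $\beta_n=\alpha_n$ of
$$
\begin{cases}
t_n=(1-\alpha_n)x_n+\alpha_nu,\\
r_n=(1-\beta_n)y_n+\beta_nv,\\
u_n=\operatorname{Prox}_{\delta_ng_1}(I-\delta_n\nabla f_1)\big(t_n-\gamma_nA^*(At_n-Br_n)\big),\\
v_n=\operatorname{Prox}_{\delta_ng_2}(I-\delta_n\nabla f_2)\big(r_n+\gamma_nB^*(At_n-Br_n)\big),\\
x_{n+1}=(1-\zeta_n)u_n+\zeta_nTu_n,\\
y_{n+1}=(1-\psi_n)v_n+\psi_nSv_n.
\end{cases}\tag{1.1}
$$

In [11] each variable has its own space, objective, mapping, relaxation parameter and anchor, but the anchoring weight is shared. We ask: *for which pairs $\{\alpha_n\},\{\beta_n\}$ does (1.1) still converge?* For instance, is one anchor enough, and may the two variables take turns?

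When $\beta_n=c\alpha_n$ with $c>0$, the first two lines of (1.1) form a gradient step for a strongly convex quadratic. This is the setting of the hybrid steepest descent method of Yamada [15] and Xu [14], used with demicontractive mappings by Maingé [10]. These are the closest earlier results. When $\beta_n=0$, (1.1) is a diagonal method for a bilevel problem whose outer function is not strongly convex. Related methods converge weakly under additional growth conditions [1, 3]. Recent work on Halpern's iteration [4, 8] concerns rates and optimal choices for a single sequence of weights. We know of no earlier necessary and sufficient condition for two sequences.

To state the answer, put $s_n=\alpha_n+\beta_n$. An *interval* is a finite set of consecutive nonnegative integers. We write $|I|$ for its cardinality and $\alpha(I)=\sum_{n\in I}\alpha_n$, and similarly $\beta(I)$ and $s(I)$.

**Definition 1.2.** The *joint weight* of an interval $I$ is
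$$m(I)=\max\sum_{J}\min\Big\{\alpha(J),\ \beta(J),\ \frac1{|J|}\Big\},$$
where the maximum is over all families of disjoint nonempty subintervals $J$ of $I$.

We assume throughout that

**(C1)** $\alpha_n,\beta_n\in[0,1)$, $s_n\to0$ and $\sum s_n=\infty$.

We show that convergence for all problems is equivalent to the following two conditions.

**(C2)** There is $\omega\in[0,1]$ such that
$$\lim_{n\to\infty}\ \sup\{|\beta(I)-\omega s(I)|:\ I\subset[n,\infty),\ s(I)\le1\}=0.$$

**(C3)** There are $\Lambda,c_0>0$ such that $m(I)\ge c_0$ whenever $s(I)\ge\Lambda$.

The term $1/|J|$ has a simple explanation. The coupling can carry the error from one variable to the other in $N$ steps while losing a fraction of order only $1/N$. The error can therefore avoid both anchors, unless they act close enough together in time. Section 3.1 shows that this already happens for a linear firmly nonexpansive $T$ and $S=I$.

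## 2. Preliminaries

A *problem* consists of the data in (1.1), including the anchors and the starting point, subject to the following assumptions:

- $f_1,f_2$ are convex with $L$-Lipschitz gradients, $L>0$, and $g_1,g_2$ are proper, convex and lower semicontinuous;
- $T,S$ are demicontractive with constants $k_1,k_2$, and $I-T$, $I-S$ are demiclosed at $0$;
- the closed convex set $\Upsilon$ is nonempty.

In $H_1\times H_2$ we write $z_n=(x_n,y_n)$, $w_n=(t_n,r_n)$ and $G(x,y)=Ax-By$. If $Gw_n\ne0$, put $\rho_n=\|Gw_n\|^2/\|G^*Gw_n\|^2$. Otherwise $\gamma_n$ plays no role. The parameters are *admissible* if, for some $\epsilon>0$,
$$\epsilon\le\gamma_n\le(2-\epsilon)\rho_n,\quad \epsilon\le\delta_n\le\tfrac2L-\epsilon,\quad \epsilon\le\zeta_n\le1-k_1-\epsilon,\quad \epsilon\le\psi_n\le1-k_2-\epsilon .$$
This permits $\gamma_n=\rho_n$ and every bounded sequence $\{\gamma_n\}$ allowed in [11]. The bounds on $\delta_n$ and the upper margins for $\zeta_n,\psi_n$ are the usual ones, although [11, Theorem 3.1] does not state them.

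The first lemma collects standard estimates. Put $\tilde w_n=w_n-\gamma_nG^*Gw_n$, $q_n=(u_n,v_n)$ and
$$R_n=\|Gw_n\|^2+\|\tilde w_n-w_n\|^2+\|q_n-\tilde w_n\|^2+\|u_n-Tu_n\|^2+\|v_n-Sv_n\|^2 .$$

**Lemma 2.1.** *For admissible parameters there is $c>0$ such that*
$$\|z_{n+1}-p\|^2\le\|w_n-p\|^2-cR_n\quad(p\in\Upsilon),\qquad \|z_{n+1}-w_n\|^2\le3R_n .$$
*If $R_n\to0$ and $w_n\rightharpoonup z$ along a subsequence, then $z\in\Upsilon$.*

*Proof.* Since $Gp=0$, expanding the square gives
$$\|\tilde w_n-p\|^2\le\|w_n-p\|^2-\epsilon\gamma_n\|Gw_n\|^2,$$
and $\gamma_n\|Gw_n\|^2\ge\max\{\epsilon\|Gw_n\|^2,\frac12\|\tilde w_n-w_n\|^2\}$.

Let $f(x,y)=f_1(x)+f_2(y)$ and define $g$ likewise. The operator $\operatorname{Prox}_{\delta g}(I-\delta\nabla f)$ is $2/(4-\delta L)$-averaged and fixes $p$ [2, Proposition 26.1]. Hence
$$\|q_n-p\|^2\le\|\tilde w_n-p\|^2-(1-\delta_nL/2)\|q_n-\tilde w_n\|^2.$$
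For $p=(p',p'')$, demicontractivity gives
$$\|x_{n+1}-p'\|^2\le\|u_n-p'\|^2-\zeta_n(1-k_1-\zeta_n)\|u_n-Tu_n\|^2,$$
and similarly for $y_{n+1}$. Together these prove the first estimate. The second follows from the triangle inequality.

Along the given subsequence, $q_n\rightharpoonup z$. Thus $z\in F(T)\times F(S)$, and also $Gz=0$. The vector $(\tilde w_n-q_n)/\delta_n+\nabla f(q_n)-\nabla f(\tilde w_n)$ belongs to $\partial(f+g)(q_n)$ and tends to $0$. So $z$ minimizes $f+g$. □

The joint weight increases with the interval, and
$$\sum_{n\in I}\min\{\alpha_n,\beta_n\}\le m(I)\le\min\{\alpha(I),\beta(I)\}.\tag{2.1}$$
The next two lemmas show that it measures the cost of avoiding both anchors.

**Lemma 2.2.** *For every sequence $z_n=(x_n,y_n)$ in $H_1\times H_2$ and every interval $I$,*
$$m(I)\min_{n\in I}\|z_n\|^2\le2\sum_{n\in I}\big(\alpha_n\|x_n\|^2+\beta_n\|y_n\|^2+\|z_{n+1}-z_n\|^2\big).$$

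*Proof.* Let $J\subset I$ be an interval with $\mu=\min\{\alpha(J),\beta(J),1/|J|\}>0$. For $n,k\in J$,
$$\|x_n\|^2\le2\|x_k\|^2+2|J|\sum_{i\in J}\|x_{i+1}-x_i\|^2 .$$
Average over $k$ with weights $\alpha_k/\alpha(J)$ and multiply by $\mu$. This gives
$$\mu\|x_n\|^2\le2\sum_{k\in J}\big(\alpha_k\|x_k\|^2+\|x_{k+1}-x_k\|^2\big).$$
Add the corresponding inequality for $y_n$ and sum over a maximizing family of intervals $J$. □

The radii in the next proof are discrete versions of an auxiliary function from the theory of Schrödinger operators, associated with Otelbaev, Fefferman–Phong and Shen; see [6, 13].

**Lemma 2.3.** *For every interval $I$ there are numbers $\chi_n\in[0,1]$, $n\in\mathbb Z$, such that*
$$\sum_{n\in I}\big((\chi_{n+1}-\chi_n)^2+\alpha_n\chi_n^2+\beta_n(1-\chi_n)^2\big)\le1600\,m(I).$$

*Proof.* If $\alpha(I)=0$ or $\beta(I)=0$, a constant sequence works. Otherwise put $W(n,r)=\{k\in I:|k-n|<r\}$ for $n\in\mathbb Z$. Let $a_n$ be the least positive integer $r$ with $r\,\alpha(W(n,r))\ge1$. Define $b_n$ in the same way from $\beta$, and put $h_n=\max\{a_n,b_n\}$. All three sequences are at least $2$. They are $1$-Lipschitz because $W(n,r)\subset W(n\pm1,r+1)$.

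The interval $W_n=W(n,h_n)$ satisfies $\min\{\alpha(W_n),\beta(W_n),1/|W_n|\}\ge1/(2h_n)$. Select $n_1,n_2,\dots$ successively, each time minimizing $h_n$ among those $n$ for which $W_n$ misses the intervals already selected. The process stops, and $\sum_i1/h_{n_i}\le2m(I)$.

For any $n$, let $W_{n_i}$ be the first selected interval that meets $W_n$. Then $h_n\ge\max\{h_{n_i},|n-n_i|/2\}$. Since $\sum_{k\in\mathbb Z}\max\{h,|k|/2\}^{-2}\le9/h$ for positive integers $h$, we get
$$\sum_{n\in\mathbb Z}h_n^{-2}\le18\,m(I).\tag{2.2}$$

For $n\in I$, at least $a_n/4$ integers $k$ satisfy $|k-n|<a_n/4$. For each of them, $h_k\le2h_n$ and $a_n<4a_k/3$, and therefore $n\in W(k,a_k-1)$. By the minimality of $a_k$, we have $a_k\,\alpha(W(k,a_k-1))\le2$. Consequently
$$\sum_{n\in I}\frac{\alpha_na_n^2}{h_n^2}\le16\sum_{n\in I}\ \sum_{|k-n|<a_n/4}\frac{\alpha_na_n}{h_k^2}\le\frac{64}3\sum_k\frac{a_k\,\alpha(W(k,a_k-1))}{h_k^2}\le43\sum_kh_k^{-2}.$$
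The same bound holds for $\beta_n$ and $b_n$. Now take $\chi_n=a_n/(a_n+b_n)$. Then $\chi_n\le a_n/h_n$, $1-\chi_n\le b_n/h_n$ and $|\chi_{n+1}-\chi_n|\le1/h_{n+1}$. The lemma follows from (2.2). □

## 3. Main Result

**Theorem 3.1.** *Assume (C1) and (C3). For every problem and all admissible parameters, the sequence $\{z_n\}$ generated by (1.1) has the following properties.*

*(i) It is bounded.*

*(ii) If $\Upsilon$ is a singleton, it converges strongly to the solution.*

*(iii) If (C2) holds, then $0<\omega<1$ and $\{z_n\}$ converges strongly to*
$$z_\omega=\operatorname*{argmin}_{(x,y)\in\Upsilon}\ (1-\omega)\|x-u\|^2+\omega\|y-v\|^2.\tag{3.1}$$

*Proof.* Partition the nonnegative integers into intervals $I_j=[n_j,n_{j+1})$ with $\Lambda\le s(I_j)\le\Lambda+2$. Fix $p=(p',p'')\in\Upsilon$ and put
$$\Gamma_n=\|z_n-p\|^2,\qquad E_n=\alpha_n\|x_n-p'\|^2+\beta_n\|y_n-p''\|^2+cR_n .$$
Constants $C$ below do not depend on $n$ or $j$.

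We have $\|w_n-z_n\|^2\le2E_n+Cs_n^2$, so Lemma 2.1 gives $\|z_{n+1}-z_n\|^2\le C(E_n+s_n^2)$. Also $\sum_{I_j}s_n^2\to0$. Lemma 2.2, applied to $z_n-p$, and (C3) now give $c_1>0$ such that
$$\sum_{n\in I_j}E_n\ge c_1\min_{n\in I_j}\Gamma_n-o(1).\tag{3.2}$$

Suppose that real numbers $\Delta_n$ satisfy
$$\Gamma_{n+1}\le\Gamma_n-E_n+\Delta_n.\tag{3.3}$$
Let $\Theta_j\ge0$ be the largest sum of $\Delta_n$ over a subinterval of $I_j$, possibly empty. Then $\Gamma_{n_{j+1}}-\Theta_j\le\Gamma_n\le\Gamma_{n_j}+\Theta_j$ for $n\in I_j$. Summing (3.3) and using (3.2), we obtain
$$(1+c_1)\Gamma_{n_{j+1}}\le\Gamma_{n_j}+(1+c_1)\Theta_j+o(1).$$
Thus $\{\Gamma_n\}$ is bounded if $\{\Theta_j\}$ is bounded, and $\Gamma_n\to0$ if $\Theta_j\to0$.

By Lemma 2.1 and the convexity of the squared norm,
$$\Gamma_{n+1}\le\Gamma_n-E_n+s_n\|(u,v)-p\|^2 .\tag{3.4}$$
This proves (i). It also has two further consequences.

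First, the sums $\sum_{I_j}R_n$ are bounded. Second, for every $p\in\Upsilon$ the total variation of $\|z_n-p\|^2$ on $I_j$ is bounded uniformly in $j$, since this sequence is bounded and its positive increments have bounded sum on $I_j$. Subtracting two such sequences, as is usual for Fejér monotone sequences, we find that
$$\sup_j\sum_{n\in I_j}|\langle e,z_{n+1}-z_n\rangle|<\infty\qquad\text{for every }e\in\operatorname{span}(\Upsilon-\Upsilon).\tag{3.5}$$

In case (iii), splitting intervals into a bounded number of pieces shows that
$$\max_{I\subset I_j}|\beta(I)-\omega s(I)|\to0 .\tag{3.6}$$
Since $\alpha(I_j),\beta(I_j)\ge c_0$ by (2.1), we get $0<\omega<1$. Take $p=z_\omega$. In case (ii), let $p$ be the solution and put $\omega=1/2$. Define
$$b=\big((1-\omega)(u-p'),\ \omega(v-p'')\big),\qquad d=(p'-u,\ v-p'').$$
In both cases $\langle b,z-p\rangle\le0$ for all $z\in\Upsilon$. We now use
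$$\|t_n-p'\|^2\le(1-\alpha_n)\|x_n-p'\|^2+2\alpha_n\langle u-p',t_n-p'\rangle,$$
its analogue for $r_n$, and $\|w_n-z_n\|\le Cs_n$. They show that (3.3) holds with
$$\Delta_n=2s_n\langle b,z_n-p\rangle+2(\beta_n-\omega s_n)\langle d,z_n-p\rangle+Cs_n^2 .$$
It remains to prove that $\Theta_j\to0$ for this choice.

Fix $\eta>0$. Write $d=d_1+d_2+d_3$, where $d_1\in\operatorname{span}(\Upsilon-\Upsilon)$, $d_2\perp\Upsilon-\Upsilon$ and $\|d_3\|\le\eta$. In case (ii), $d_1=0$. In case (iii), summation by parts with (3.5) and (3.6) shows that the contribution of $d_1$ to $\Theta_j$ tends to $0$.

By boundedness and the last assertion of Lemma 2.1, there is $\eta'>0$ such that
$$\langle b,z_n-p\rangle\le\eta\quad\text{and}\quad|\langle d_2,z_n-p\rangle|\le\eta$$
for all large $n$ with $R_n\le\eta'$. At most $C/\eta'$ indices in $I_j$ have $R_n>\eta'$, and their contribution tends to $0$ because $s_n\to0$.

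Since $|\beta_n-\omega s_n|\le s_n$, we conclude that $\limsup_j\Theta_j\le C\eta$, with $C$ independent of $\eta$. Hence $\Theta_j\to0$. □

The next theorem shows that (C3) cannot be weakened, even when the coupling is one scalar equation. Turning slowly into new orthogonal directions with little loss of norm is a device familiar from Hundal's example [9]. Here the anchors supply the energy, which is stored in whichever variable is not being anchored.

**Theorem 3.2.** *Assume that (C1) holds and (C3) fails. Let $0<\epsilon\le\frac12$ and let $\gamma_n,\zeta_n,\psi_n\in[\epsilon,1-\epsilon]$ be any prescribed sequences. Then there is a problem with $H_1=H_2=\ell^2$, $H_3=\mathbb R$, $f_i=g_i=0$ and continuous quasi-nonexpansive $T,S$, for which these parameters are admissible, $\Upsilon=\{(0,0)\}$, and $\{z_n\}$ is unbounded.*

*Proof.* Let $e_{-1},e_0,e_1,\dots$ be an orthonormal basis. Take $A=B=\langle\cdot,e_0\rangle$ and $u=v=e_0$. Then $\rho_n=1/2$, so $\{\gamma_n\}$ is admissible. The third and fourth lines of (1.1) change only the $e_0$-coordinates $t,r$, replacing them by $(1-\gamma_n)t+\gamma_nr$ and $\gamma_nt+(1-\gamma_n)r$.

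Put $K=(1-\epsilon)/\epsilon$. Call a move $p\mapsto q$ *allowed* if
$$\|q\|^2+K\|q-p\|^2\le\|p\|^2,\quad\text{or equivalently}\quad\|q-(1-\epsilon)p\|\le\epsilon\|p\|.\tag{3.7}$$
Orthogonal sums of allowed moves are allowed. An allowed move satisfies $\|p+(q-p)/\zeta\|\le\|p\|$ for every $\zeta\in[\epsilon,1]$.

We first construct an unbounded sequence $(x_n,y_n)$, with $x_n,y_n\perp e_{-1}$, such that every coordinate tends to $0$ and the moves $u_n\mapsto x_{n+1}$ and $v_n\mapsto y_{n+1}$ are allowed. Here $u_n,v_n$ are computed from the first four lines of (1.1).

*Step 1: resting.* Start at $x_0=y_0=e_0$ and put $\eta_j=(1-\epsilon)^j$. We say that the sequence *rests at level* $\eta\in(0,1]$ while both $e_0$-coordinates equal $\eta$. The $e_0$-coordinates of $u_n,v_n$ then lie in $[\eta,\eta+s_n]$, and returning them to $\eta$ is allowed if $s_n\le2\epsilon\eta$. Resting at level $\eta_0=1$ is always possible.

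Stage $j\ge1$ starts from rest at level $\eta_{j-1}$, takes place in the plane spanned by $e_0,e_j$, and ends at rest at level $\eta_j$. The $e_j$-coordinates are zero before this stage. After it, every move multiplies them by $1-\epsilon$.

*Step 2: definition of stage $j$.* Put $\eta=\eta_j$ and $b=\epsilon^2\eta^2/4$. Since (C3) fails and $m$ increases with the interval, there are arbitrarily late intervals $I=[N,N')$ with
$$j/b\le s(I)\le j/b+2$$
and with $m(I)$ arbitrarily small. In Steps 2 and 3, constants depend only on $\epsilon$ and $j$.

Take $\chi_n$ from Lemma 2.3. For $N\le n\le N'$ define the target energies
$$\bar X_n=b+\chi_nV_n,\qquad\bar Y_n=b+(1-\chi_n)V_n,\qquad\text{where } V_n=b\,s([N,n)).$$
For $n\in I$ put
$$D_n=\bar X_{n+1}-\bar X_n+2b\alpha_n,\qquad D'_n=\bar Y_{n+1}-\bar Y_n+2b\beta_n .$$
Then $D_n+D_n'=3bs_n$ and $|D_n|\le C(s_n+|\chi_{n+1}-\chi_n|)$.

The $e_0$-coordinates of $x_n,y_n$ will be $\eta+d_n$ and $\eta-d_n$. Let $P_n,Q_n$ be the resulting $e_0$-coordinates of $u_n,v_n$. Direct calculation gives
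$$|P_n-\eta|,\ |Q_n-\eta|\le(1-\epsilon)|d_n|+s_n,\qquad P_n+Q_n-2\eta=(1-\eta)s_n+(\beta_n-\alpha_n)d_n.\tag{3.8}$$
Define $d_N=0$ and $d_{n+1}=P_n-\eta-D_n/(2\eta)$. Then
$$|d_{n+1}|\le(1-\epsilon)|d_n|+C(s_n+|\chi_{n+1}-\chi_n|),$$
and hence $\sum_Id_{n+1}^2\le C\sum_I\big(s_n^2+(\chi_{n+1}-\chi_n)^2\big)$. Put
$$l_n=s_n^2+(\chi_{n+1}-\chi_n)^2+d_n^2+d_{n+1}^2+\alpha_n\chi_n+\beta_n(1-\chi_n).$$
By Lemma 2.3 and the Cauchy–Schwarz inequality,
$$\sum_{n\in I}l_n\le C\Big(\sup_{n\ge N}s_n+m(I)+\sqrt{m(I)}\Big).$$
We can therefore make this sum as small as we please.

With a constant $M$ to be fixed, put
$$X_n=\bar X_n-M\sum_{k=N}^{n-1}l_k,\qquad Y_n=\bar Y_n-M\sum_{k=N}^{n-1}l_k.$$
In the plane of $e_0,e_j$, set
$$x_n=(\eta+d_n,\sqrt{X_n}),\qquad y_n=(\eta-d_n,\sqrt{Y_n})\qquad(N\le n\le N').$$
Once $M$ is fixed, we choose $I$ so that $X_n,Y_n\ge b/2$, $M^2l_n\le1$ and $|d_n|\le\eta$, and so that $s_n\le\epsilon\eta/2$ for all $n\ge N-1$.

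*Step 3: the moves are allowed.* For $n\in I$ put $F_n=P_n-\eta-d_{n+1}$ and $F_n'=Q_n-\eta+d_{n+1}$. By construction, $2\eta F_n=D_n$. Since $2\eta(1-\eta)\ge3b$, (3.8) gives $2\eta F'_n\ge D'_n-Cl_n$. Using (3.8) again,
$$P_n^2-(\eta+d_{n+1})^2=2\eta F_n+F_n(P_n-\eta+d_{n+1})\ge D_n-Cl_n .$$
For the second coordinate,
$$(1-\alpha_n)^2X_n-X_{n+1}\ge X_n-X_{n+1}-2\alpha_n\bar X_n=-D_n+Ml_n-2\alpha_n\chi_nV_n .$$
Adding these, and using $|\sqrt{X_{n+1}}-\sqrt{X_n}|^2\le|X_{n+1}-X_n|^2/(2b)$, we obtain in this plane
$$\|u_n\|^2-\|x_{n+1}\|^2\ge(M-C)l_n,\qquad\|u_n-x_{n+1}\|^2\le C(l_n+M^2l_n^2)\le2Cl_n,$$
with $C$ independent of $M$. The same calculation with $F'_n,D'_n,\beta_n$ and $1-\chi_n$ gives these bounds for $v_n\mapsto y_{n+1}$. Taking $M=C+2KC$ yields (3.7).

It remains to enter and leave the stage. At step $N-1$ we use, in each variable, the move $(P,0)\mapsto(\eta,\sqrt b)$, where $P\in[\eta_{j-1},\eta_{j-1}+s_{N-1}]$. It is allowed because $s_{N-1}^2+b\le\epsilon^2P^2$.

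At step $N'$ we use $(P,\xi)\mapsto(\eta,(1-\epsilon)\xi)$, where $(P,\xi)$ is the planar component of $u_{N'}$ or $v_{N'}$. This is allowed if
$$(\eta-(1-\epsilon)P)^2\le\epsilon^2(P^2+\xi^2).$$
The inequality holds for a suitable choice of $I$, since $\xi^2\ge b/8$ and $|P-\eta|$ can be made arbitrarily small.

Performing the stages in succession gives the required sequence, because $\|z_{N'}\|^2\ge V_{N'}\ge j$ at stage $j$.

*Step 4: the mappings.* Add $\tau_ne_{-1}$ to $x_n$, where $\tau_0=1$ and $\tau_{n+1}=(1-\zeta_n)(1-\alpha_n)\tau_n$. This affects no other coordinate. The $e_{-1}$-coordinate $\kappa_n$ of $u_n$ satisfies $0<\kappa_{n+1}\le(1-\epsilon)\kappa_n$. The vector $u_n'=u_n+(x_{n+1}-u_n)/\zeta_n$ is orthogonal to $e_{-1}$ and satisfies $\|u_n'\|\le\|u_n\|$.

The closed balls $\mathcal B_n$ with centres $u_n$ and radii $\varrho_n=\epsilon\kappa_n/3$ are disjoint. Define
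$$Tx=\Big(1-\frac{\|x-u_n\|}{\varrho_n}\Big)u'_n\quad\text{for }x\in\mathcal B_n,\qquad Tx=0\quad\text{elsewhere}.$$
Since $\varrho_n\le\|u_n\|$, we have $\|Tx\|\le\|x\|$. On $\mathcal B_n$ we have $\|x-Tx\|\ge\kappa_n/2$. So $T$ is quasi-nonexpansive and $F(T)=\{0\}$.

Points chosen from $\mathcal B_n$ tend to $0$ coordinatewise as $n\to\infty$. The family of balls is therefore locally finite away from $0$, and $T$ is continuous.

Suppose that $x^k\rightharpoonup x$ and $x^k-Tx^k\to0$. Each ball contains $x^k$ for only finitely many $k$. Hence a subsequence either avoids all the balls or lies in balls whose indices tend to infinity. In both cases $x=0$, so $I-T$ is demiclosed at $0$.

Construct $S$ in the same way. Then $\Upsilon=\{(0,0)\}$ and our sequence satisfies (1.1). □

We can now answer the question. Below, "always" means for every problem and all admissible parameters.

**Theorem 3.3.** *Assume (C1).*

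*(a) The following are equivalent: $\{z_n\}$ always converges strongly to a point of $\Upsilon$; it always converges weakly to a point of $\Upsilon$; both (C2) and (C3) hold.*

*(b) The following are equivalent: $\{z_n\}$ is always bounded; it always converges strongly to the solution when $\Upsilon$ is a singleton; (C3) holds.*

*Proof.* By Theorems 3.1 and 3.2, only the necessity of (C2) remains. Take $H_1=H_2=H_3=\mathbb R$, $A=B=T=S=I$, $f_i=g_i=0$, $u=0$ and $v=1$. If $z_n\to(\omega,\omega)\in\Upsilon$, then
$$(x_{n+1}+y_{n+1})-(x_n+y_n)=\beta_n-\alpha_nx_n-\beta_ny_n=\beta_n-\omega s_n+o(s_n).$$
Summing over intervals with $s(I)\le1$ gives the limit in (C2). Since $0\le\beta(I)\le s(I)$, we have $\omega\in[0,1]$. □

**Corollary 3.4.** *(a) Assume (C1), $s_n>0$ and $\beta_n/s_n\to\omega$. Then (1.1) always converges strongly to a solution if and only if $0<\omega<1$.*

*(b) Let $0<\theta\le1$. Put $(\alpha_n,\beta_n)=(\frac1{n+2},0)$ when $\lfloor n^\theta\rfloor$ is even and $(\alpha_n,\beta_n)=(0,\frac1{n+2})$ otherwise. Then (C2) holds with $\omega=1/2$. If $\theta\ge1/2$, the iterates always converge strongly to $z_{1/2}$. If $\theta<1/2$, they are unbounded for some problem with a unique solution.*

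*Proof.* In (a), condition (C2) holds, and (2.1) shows that (C3) is equivalent to $0<\omega<1$.

In (b), the $i$-th turn $J_i=\{n:\lfloor n^\theta\rfloor=i\}$ satisfies $|J_i|\sim\theta^{-1}i^{1/\theta-1}$ and $s(J_i)\sim1/(\theta i)$. Pairing consecutive turns gives (C2). If $\theta\ge1/2$, each $J=J_{2i}\cup J_{2i+1}$ satisfies $\min\{\alpha(J),\beta(J),1/|J|\}\ge c'\,s(J)$ for a fixed $c'>0$. This gives (C3).

Now let $\theta<1/2$. An interval $J$ that contributes to $m$ and starts in $J_i$ must contain the last point of $J_i$. So at most one member of a disjoint family does so. For $i\ge1$ its contribution is at most $\sqrt{s(J)/|J|}\le i^{-1/(2\theta)}$. These bounds are summable, so $m(I)\to0$ as $\min I\to\infty$, and (C3) fails. □

Thus turns of length of order $\sqrt n$ are safe, while no larger power of $n$ below $1$ is. By (a), one anchor is not enough in general. Nor is it enough that each sequence separately satisfies Halpern's conditions, as $\alpha_n=(n+2)^{-1/2}$, $\beta_n=(n+2)^{-1}$ shows. One anchor does suffice when $B$ is bounded below, which includes the split feasibility case $B=I$.

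**Corollary 3.5.** *Consider a problem with $\|By\|\ge b_0\|y\|$ for all $y$ and some $b_0>0$, and admissible parameters. Assume (C1), and (C2) with $0\le\omega<1$; in particular, $\beta_n\equiv0$ is permitted. Then $z_n\to z_\omega$ strongly.*

*Proof.* For $(x,y),(x',y')\in\Upsilon$ we have $b_0\|y-y'\|\le\|A\|\|x-x'\|$. So the objective in (3.1) is strongly convex on $\Upsilon$, and $z_\omega$ is well defined.

In the notation of the proof of Theorem 3.1,
$$b_0\|y_n-p''\|\le\|A\|\|x_n-p'\|+\|Gw_n\|+\|G\|\|w_n-z_n\|.$$
Hence $\alpha_n\Gamma_n\le C(E_n+s_n^2)$. Take $\Lambda=1$. Then $\alpha(I_j)\ge(1-\omega)/2$ for large $j$, so (3.2) holds. The rest of that proof applies with $p=z_\omega$. □

### 3.1. Application to split equality monotone inclusions with a delayed anchor

For $i=1,2$, let $\mathcal M_i$ be maximal monotone and let $\phi_i$ be $\nu$-inverse strongly monotone on $H_i$. Assume that the problem
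$$0\in\phi_1(x)+\mathcal M_1(x),\qquad0\in\phi_2(y)+\mathcal M_2(y),\qquad Ax=By\tag{3.9}$$
has a solution. For $0<\lambda<2\nu$, take $f_i=g_i=0$ and
$$T=(I+\lambda\mathcal M_1)^{-1}(I-\lambda\phi_1),\qquad S=(I+\lambda\mathcal M_2)^{-1}(I-\lambda\phi_2).$$
These mappings are nonexpansive and $\Upsilon$ is the solution set of (3.9), so Theorem 3.1 applies.

We do not claim that (C3) is necessary within this smaller class for every pair of sequences. It is necessary, however, for the following schedules, in which the second variable receives the same weights as the first after a delay.

Stage $j$ consists of $M_j$ cycles of $4N_j$ steps. In a cycle starting at $n$, put $\alpha_n=\beta_{n+N_j}=\sigma_j\in(0,1)$, and let all other weights vanish. Assume that $\sigma_j\to0$ and $M_j\sigma_j\to\infty$. Then (C1) holds, and (C2) holds with $\omega=1/2$.

**Theorem 3.6.** *If $\sup_jN_j\sigma_j<\infty$, then (1.1) with this schedule always converges strongly to $z_{1/2}$. Otherwise there is a problem (3.9), with a unique solution, $\phi_1=\phi_2=\mathcal M_2=0$ and a bounded skew linear $\mathcal M_1$, for which the iterates with $\gamma_n=\rho_n$, $\zeta_n=\psi_n=1/2$ and $\lambda=1$ are unbounded from every starting point.*

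*Proof.* In the first case each cycle has joint weight at least $\min\{\sigma_j,1/(N_j+1)\}\ge c'\sigma_j$ for a fixed $c'>0$. So (C3) holds.

In the second case let $H_1=H_2=H_3$ be the Hilbert sum of planes indexed by $k\ge1$. Let $Z$ be the rotation by $\pi/2$. On the $k$-th plane put $a=4^{-k}$, $a'=\sqrt{1-a^2}$ and
$$A=\operatorname{diag}(a',a),\quad B=\operatorname{diag}(a,a'),\quad\mathcal M_1=-hZ,\quad u=(2^{-k},0),\quad v=0.$$
Here $h=\pi/(aa'N)$, and $(N,M,\sigma)=(N_j,M_j,\sigma_j)$ for a stage $j=j(k)$ to be chosen. Since $\mathcal M_1$ and $B$ are injective, the only solution is $(0,0)$.

As $A^2+B^2=I$, we have $\rho_n=1$ and $(u_n,v_n)=(B\xi_n,A\xi_n)$, where $\xi_n=Bt_n+Ar_n$. Suppose that $\|\xi_n\|\le R$ for all $n$, with $R\ge1$.

On the $k$-th plane, $\|T-I-hZ\|\le h^2$ and $BZB=aa'Z$. Therefore
$$I+\tfrac12B(T-I)B=U+O(N^{-2}),$$
where $U$ is the rotation by $\pi/(2N)$ and the implied constants depend only on $k$. It follows that
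$$\xi_{n+1}=(I-\alpha_{n+1}B^2-\beta_{n+1}A^2)U\xi_n+\alpha_{n+1}Bu+O\big(R(N^{-2}+s_{n+1}N^{-1})\big).$$
The matrices acting on $\xi_n$ have norm at most $1$. Moreover $U^N=Z$ and $Z^{-1}A^2Z=B^2$. Hence, if $n$ and $n+4N$ both start cycles of stage $j$,
$$\big\|\xi_{n+4N}-(I-\sigma B^2)^2\xi_n-\sigma Bu\big\|\le C_kR/N$$
on this plane, with $C_k$ depending only on $k$.

The map $\xi\mapsto(1-\sigma a^2)^2\xi+\sigma a2^{-k}$ governing the first coordinate has its fixed point in $[2^{k-1},2^k]$. After $M-1$ cycles, the first coordinate differs from this fixed point by at most
$$e^{-(M-1)\sigma a^2}(R+2^k)+\frac{C_kR}{N\sigma a^2}.$$
Choose $j(k)$ so that $h\le1$, $N\sigma a^2\ge C_k$ and $e^{-(M-1)\sigma a^2}\le2^{-k}$. This choice depends neither on $R$ nor on the starting point. It gives $2^{k-1}\le3R+1$ for every $k$, which is impossible. So $\{\xi_n\}$ is unbounded, and hence so is $\{z_n\}$. □
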